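\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\act}{\mathit{ACT}}
\newcommand{\post}{\mathit{post}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\vp}{\varphi}
\newcommand{\nxt}{\bigcirc}

\begin{document}

\title{Single-Agent Synthesis from Knowledge-Based Specifications
without Determinization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A knowledge-based specification constrains both what a program does and what
it knows about a partly observed environment. Van der Meyden and Vardi showed
that, for one agent with synchronous perfect recall in a finite environment
$E$, synthesis from a formula $\psi$ of the logic of knowledge and branching
time can be done in doubly exponential time. Their proof uses alternating
tree automata, the Muller--Schupp simulation theorem and an emptiness test
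for Rabin automata. We give an elementary proof whose only outside ingredient
is the translation of linear temporal logic into B\"uchi word automata. The
running time is $2^{O(\|E\|)}\cdot 2^{2^{O(|\psi|)}}$ when the transitions of
$E$ are given by matrices, and $2^{\|E\|\cdot 2^{O(|\psi|)}}$ when they are
given by tables. We also show that the first bound cannot be attained for
tables.
\end{abstract}

\section{Introduction}

The synthesis problem asks for a program that meets a given specification
however its environment behaves. For linear temporal logic (LTL) the problem
is 2EXPTIME-complete \cite{PR89,Ros92}. When the program sees only part of
the state, one would like the specification to speak of what the program
knows. This introduces a circularity: the program must act on its knowledge,
and its knowledge depends on which runs the program generates.

Van der Meyden and Vardi \cite{MV13} proved that, for a single agent with
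synchronous perfect recall, the problem remains in 2EXPTIME. Their theorem
allows arbitrary nesting of knowledge, path quantifiers and temporal
operators, and it allows nondeterministic protocols. They characterize
realizability by nine conditions on an infinite tree and check these
conditions with tree automata, two of them alternating. They then remove
alternation by the theorem of Muller and Schupp \cite{MS95} and test a Rabin
tree automaton for emptiness.

Later work has simplified parts of this route. Kupferman and Vardi
\cite{KV05} and Schewe and Finkbeiner \cite{SF07} solve temporal synthesis
with bounded ranks. Bozianu, Dima and Filiot \cite{BDF14} carry this method
over to knowledge, for linear-time formulae in which the knowledge operator
occurs only positively. These algorithms do not determinize an
$\omega$-automaton, but the bound on the ranks that makes them complete is
obtained from determinization. Bloem, Schewe and Khalimov \cite{BSK17} reduce
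CTL$^*$ synthesis, without knowledge, to LTL synthesis, and again use
determinization for the upper bound.

Our aim is to prove the full theorem without tree automata, determinization
or games. We certify a protocol by attaching to each observation history a
label containing a vector of ordinal ranks. A label can stand in for another
if it makes the same claims with ranks that are nowhere larger. The obstacle
is that many rank vectors may be pairwise incomparable. Our main tool, Lemma
\ref{lem:recode}, recodes the ranks so that the labels fall into
$2^{O(n\log n)}$ chains, where $n$ is the length of the vectors. The least
labels of the chains form a finite-state protocol. The resulting algorithm
writes down a set of candidate labels and repeatedly deletes those that lack
a successor.

For environments given by transition matrices, this yields the time bound
$2^{O(\|E\|)}\cdot 2^{2^{O(|\psi|)}}$ stated in \cite{MV13}. That paper does
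not fix an encoding of environments, and the choice matters. For the more
compact encoding by tables we obtain $2^{\|E\|\cdot 2^{O(|\psi|)}}$, and we
prove that the stated bound is then impossible. For comparison, the estimates
in the proof in \cite{MV13} multiply out to
$2^{\|E\|^2\cdot 2^{O(|\psi|)}}$.

Several ideas below are borrowed. Labelling observation histories with the
possibilities open to the agent comes from \cite{MV13}. Ranks and explicit
witnesses are standard \cite{Kla91,KV05,SF07,KB17,BSK17}. Kozen \cite{Koz88}
obtained finite models for the $\mu$-calculus from a well-quasi-order on
ordinal annotations, and Casares and Ohlmann \cite{CO23} characterize memory
in games by unions of well-ordered chains. The lists in our recoding resemble
appearance records \cite{GH82,Pit07}. Lemma \ref{lem:candidates} adapts the
succinct tree coding of Jurdzi\'nski and Lazi\'c \cite{JL17}, and the
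deletion procedure follows Pratt \cite{Pra79}. The recoding itself is, as far
as we know, new. No result of these papers is assumed.

Section \ref{sec:defs} recalls the problem. Section \ref{sec:char}
characterizes realizability by certificates. Section \ref{sec:alg} makes the
certificates small and completes the proof. Section \ref{sec:disc}, on which
the proof does not depend, shows why the encoding matters, and Section
\ref{sec:concl} concludes.

\section{Definitions}\label{sec:defs}

We use the single-agent model of \cite{MV13}. The environment and the agent
have finite nonempty sets of actions $\act_e$ and $\act$. An
\emph{environment} is a tuple $E=\langle S,I,P_e,\tau,O,\pi\rangle$, where
\begin{enumerate}
\item $S$ is a finite set of states and $I\subseteq S$ is the set of initial
states;
\item $P_e(s)\subseteq\act_e$ is the nonempty set of actions that the
environment may take in state $s$;
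\item $\tau(a_e,a):S\to S$ is the effect of the joint action $(a_e,a)$;
\item $O$ maps $S$ onto a set $\cO$ of observations;
\item $\pi(s)$ is the set of atomic propositions true in $s$.
\end{enumerate}
For $B\subseteq\act$, write $s\to_B t$ if $t=\tau(a_e,a)(s)$ for some
$a_e\in P_e(s)$ and $a\in B$.

A \emph{protocol} $P$ maps each $v\in\cO^+$ to a nonempty subset of $\act$.
It is \emph{finite-state} if $P(v)$ is a function of the state that some
deterministic finite automaton reaches on $v$. For a sequence
$r=s_0s_1\ldots$ of states, let $\obs(r,m)=O(s_0)\cdots O(s_m)$. The sequence
is a \emph{run} of $P$ if $s_0\in I$ and $s_m\to_{P(\obs(r,m))}s_{m+1}$ for
all $m$. A \emph{point} is a pair $(r,m)$ of a run and a time.

Formulae are built from atomic propositions with $\neg$, $\wedge$, next
($\nxt$), until, $\exists$ and $K$. They are evaluated at the points of $P$.
Propositions are interpreted by $\pi$, the Boolean and temporal operators as
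in LTL, and the other two as follows.
\begin{enumerate}
\item $\exists\vp$ holds at $(r,m)$ if $\vp$ holds at $(r',m)$ for some run
$r'$ of $P$ that agrees with $r$ at times $0,\ldots,m$.
\item $K\vp$ holds at $(r,m)$ if $\vp$ holds at $(r',m)$ for every run $r'$
of $P$ with $\obs(r',m)=\obs(r,m)$. This is \emph{synchronous perfect
recall}.
\end{enumerate}
The protocol $P$ \emph{realizes} $\psi$ in $E$ if $\psi$ holds at $(r,0)$ for
every run $r$ of $P$. If such a protocol exists, $\psi$ is \emph{realizable}
in $E$.

We write $\|E\|$ for the length in bits of the description of $E$. We say
that $E$ is given \emph{by matrices} if each $\tau(a_e,a)$ is written as an
$S\times S$ Boolean matrix, and \emph{by tables} if it is written as a
sequence of $|S|$ state names. In both cases
$\|E\|=\Omega(|\act|+|S|\log|S|)$, and in the first case $\|E\|\ge|S|^2$.

A \emph{B\"uchi automaton} is a nondeterministic finite automaton, here with
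one initial state, that accepts an infinite word if some computation on it
visits accepting states infinitely often. The only result we import for the
main theorem is the following.

\begin{proposition}[\cite{VW94}]\label{prop:vw}
The words over $2^\Gamma$ that satisfy an LTL formula $\vp$ with propositions
in $\Gamma$ form the language of a B\"uchi automaton with $2^{O(|\vp|)}$
states, computable in time $2^{O(|\vp|+|\Gamma|)}$.
\end{proposition}

\section{A Local Characterization of Realizability}\label{sec:char}

Fix $E$ and $\psi$. In this section we reduce realizability to conditions
that involve only two labels at a time.

Let $\post(R,B,o)$ be the set of states $t$ such that $O(t)=o$ and $s\to_B t$
for some $s\in R$. Under a protocol $P$, the set $R_v$ of states possible
after the observations $v\in\cO^+$ is given by
\[ R_o=I\cap O^{-1}(o),\qquad R_{vo}=\post(R_v,P(v),o). \]
A \emph{position} is a pair $(v,s)$ with $s\in R_v$. A \emph{path} is an
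infinite sequence of positions in which each $(v,s)$ is followed by some
$(v\,O(t),t)$ with $s\to_{P(v)}t$. The future of a point $(r,m)$ is a path
from the position $(\obs(r,m),s_m)$. Every position arises from some point in
this way, and the past of that point extends to a run along any path from the
position. By induction on formulae, therefore, truth at a point depends only
on its future, and
\begin{equation}\label{eq:sem}
\begin{array}{lcl}
\exists\vp\text{ holds at }(v,s)&\text{ iff }&
 \text{some path from $(v,s)$ satisfies $\vp$,}\\
K\vp\text{ holds at }(v,s)&\text{ iff }&
 \text{no path from any position $(v,t)$ satisfies $\neg\vp$.}
\end{array}
\end{equation}

Call a subformula of $\psi$ \emph{basic} if it is atomic or begins with
$\exists$ or $K$. Let $\Gamma$ be the set of basic subformulae, and let
$\lambda^P(v,s)$ be the set of those that hold at $(v,s)$. Whenever $\vp$ is
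a subformula of $\psi$ or the negation of one, read it as an LTL formula over
$\Gamma$ by treating its maximal basic subformulae as propositions. Take its
automaton from Proposition \ref{prop:vw}, with initial state $u_\vp$. The
disjoint union of these automata has a state set $U$ and a transition
function $\delta$. Put
\[ Q=S\times U,\qquad n=|Q|=|S|\cdot 2^{O(|\psi|)}. \]

For any map $\lambda$ from positions to $2^\Gamma$, the graph $G(P,\lambda)$
has the vertices $(v,q)$ with $q\in R_v\times U$, and the edges
\[ (v,(s,u))\to(v\,O(t),(t,u'))\quad\text{for }s\to_{P(v)}t
   \text{ and }u'\in\delta(u,\lambda(v,s)). \]
A pair $(s,u)$ or vertex $(v,(s,u))$ is \emph{accepting} if $u$ is. A vertex
is \emph{live} if some infinite walk from it visits accepting vertices
infinitely often, and \emph{dead} otherwise. By construction,
\begin{equation}\label{eq:live}
(v,(s,u_\vp))\text{ is live iff the $\lambda$-image of some path from
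$(v,s)$ satisfies $\vp$.}
\end{equation}
Accordingly, for $Y\subseteq Q$ and $s\in S$, let $\ell(Y,s)\subseteq\Gamma$
contain an atomic $p$ iff $p\in\pi(s)$, contain $\exists\vp$ iff
$(s,u_\vp)\in Y$, and contain $K\vp$ iff $Y$ has no element of the form
$(t,u_{\neg\vp})$.

\begin{lemma}\label{lem:truth}
Let $Y_v=\{q:(v,q)\text{ is live in }G(P,\lambda)\}$. Then
$\lambda=\lambda^P$ iff $\lambda(v,s)=\ell(Y_v,s)$ at all positions. In that
case, $P$ realizes $\psi$ iff no set $Y_o$ with $o\in\cO$ has an element of
the form $(s,u_{\neg\psi})$.
\end{lemma}

\begin{proof}
Let $\gamma\in\Gamma$, and suppose that $\lambda$ and $\lambda^P$ agree
everywhere on the basic proper subformulae of $\gamma$. By (\ref{eq:sem}) and
(\ref{eq:live}), we then have $\gamma\in\ell(Y_v,s)$ iff
$\gamma\in\lambda^P(v,s)$. This gives ``only if'' at once, and ``if'' by
induction on $\gamma$. The last assertion is (\ref{eq:live}) for $\neg\psi$.
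\qed
\end{proof}

It remains to certify which vertices are live. A \emph{label} is a tuple
$x=(R,B,Y,w,\rho)$ consisting of a set $R\subseteq S$, a nonempty set
$B\subseteq\act$, a set $Y\subseteq R\times U$ of pairs claimed to be live, a
\emph{witness} function $w:Y\to Q$, and a \emph{rank} function $\rho$ from
$R\times U$ to a well-ordered set. Write $(s,u)\to_x(t,u')$ if $s\in R$,
$s\to_B t$ and $u'\in\delta(u,\ell(Y,s))$. We require that $q\to_x w(q)$ for
all $q\in Y$.

The label $x$ is \emph{$o$-initial} if $R=I\cap O^{-1}(o)$ and $Y$ has no
element of the form $(s,u_{\neg\psi})$. A label $x'=(R',B',Y',w',\rho')$ is
an \emph{$o$-successor} of $x$ if $R'=\post(R,B,o)$ and the following hold
whenever $q\to_x q'$ and $q'\in R'\times U$.
\begin{description}
\item[({\sf Live})] If $q\in Y$ and $q'=w(q)$, then $q'\in Y'$; moreover
$\rho'(q')<\rho(q)$ unless $q$ is accepting.
\item[({\sf Dead})] If $q\notin Y$, then $q'\notin Y'$ and
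$\rho'(q')\le\rho(q)$; the inequality is strict if $q$ is accepting.
\end{description}
A \emph{certificate} is a set of labels, with ranks in a common well-ordered
set, that contains for each $o\in\cO$ an $o$-initial label and an
$o$-successor of each of its members.

\begin{theorem}\label{thm:char}
The formula $\psi$ is realizable in $E$ iff there is a certificate. A
certificate with $k$ labels yields a realizing protocol with $k+1$ states.
\end{theorem}

\begin{proof}
Given a certificate, choose for each $o$ an $o$-initial label and an
$o$-successor of each label. This defines a deterministic automaton over
$\cO$ whose states are the labels and a start state. If it reaches
$x_v=(R,B,Y,w,\rho)$ on input $v$, put $P(v)=B$ and $\lambda(v,s)=\ell(Y,s)$.
Then $R=R_v$, and the edges of $G(P,\lambda)$ leaving $(v,q)$ are given by
$\to_{x_v}$.

If $q\in Y$, then by {\sf Live} we can follow witnesses from $(v,q)$ forever.
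The rank drops after each non-accepting vertex, so this walk meets accepting
vertices infinitely often. If $q\notin Y$, then by {\sf Dead} the rank never
rises along a walk from $(v,q)$, and it drops after each accepting vertex, so
$(v,q)$ is dead. Hence $Y=Y_v$, and $P$ realizes $\psi$ by Lemma
\ref{lem:truth}.

Conversely, let $P$ realize $\psi$, and consider $G(P,\lambda^P)$. Rank a
live vertex by its distance to the nearest live accepting vertex. As its
witness take a live successor, of smaller rank if the distance is positive.
All successors of a dead vertex are dead. For dead vertices, write $a\succ b$
if some walk from $a$ to $b$ uses an edge that leaves an accepting vertex. An
infinite chain $a_0\succ a_1\succ\cdots$ would make $a_0$ live, so we can
define ordinal ranks by $\rho(a)=\sup\{\rho(b)+1:a\succ b\}$. For an edge
$a\to b$ between dead vertices, $b\succ c$ implies $a\succ c$, so
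$\rho(b)\le\rho(a)$. If $a$ is accepting, then $a\succ b$ and the inequality
is strict.

Let $x_v$ consist of $R_v$, $P(v)$, $Y_v$, and these witnesses and ranks for
the vertices $(v,q)$. By Lemma \ref{lem:truth}, the relation $\to_{x_v}$
describes the edges leaving these vertices, and $x_o$ is $o$-initial. Thus
$x_{vo}$ is an $o$-successor of $x_v$, and $\{x_v:v\in\cO^+\}$ is a
certificate. \qed
\end{proof}

\section{An Elimination Algorithm for Realizability}\label{sec:alg}

Section \ref{sec:recode} describes the recoding of ranks, Section
\ref{sec:small} uses it to shrink certificates, and Section \ref{sec:real}
gives the algorithm.

\subsection{Recoding Ranks}\label{sec:recode}

A \emph{list} is a sequence $\alpha=\alpha_1\alpha_2\ldots$ of at most $n$
distinct ordinals. The \emph{code} of an entry $\beta=\alpha_k$ records how
$\beta$ compares with the entries up to itself:
\[ c_\alpha(\beta)=(b_1,\alpha_1)\cdots(b_k,\alpha_k)\,\top^{n-k},
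\qquad b_i=\begin{cases}1&\text{if }\beta>\alpha_i,\\
0&\text{otherwise.}\end{cases} \]
Order pairs lexicographically, put $\top$ above all pairs, and order words of
length $n$ lexicographically. This is a well-order. The last pair of
$c_\alpha(\beta)$ is $(0,\beta)$, so the code determines $\beta$. For
example, if $n=3$, the entries of the list $5,9,2$ have the codes
$(0,5)\top\top$, $(1,5)(0,9)\top$ and $(0,5)(0,9)(0,2)$.

However the ranks of one label are listed, the ranks of the next can be
listed so that descent is preserved.

\begin{lemma}\label{lem:recode}
For every list $\alpha$ and every set $D$ of at most $n$ ordinals, there is a
list $\alpha'$ enumerating $D$ such that, for all entries $\beta$ of $\alpha$
and all $\beta'\in D$,
\[ \beta'\le\beta\ \Rightarrow\ c_{\alpha'}(\beta')\le c_\alpha(\beta),
\qquad
\beta'<\beta\ \Rightarrow\ c_{\alpha'}(\beta')<c_\alpha(\beta). \]
\end{lemma}

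\begin{proof}
Begin $\alpha'$ with the longest prefix $\alpha_1\ldots\alpha_{j-1}$ of
$\alpha$ whose entries lie in $D$, and let $D'$ be the rest of $D$. If
$\alpha_j$ exists and $D'\ne\emptyset$, let $\alpha'_j$ be the largest
element of $D'$ below $\alpha_j$, or $\max D'$ if there is none below
$\alpha_j$. List the remaining elements in any order.

Let $\beta'\le\beta$. If the two codes are equal, then $\beta'=\beta$ and we
are done. Otherwise let $i$ be the first place where they differ. We show
that $\beta'$ has the smaller letter there. Its letter is not $\top$, for
then the common prefix would contain $(0,\beta')$, giving $\beta\le\beta'$,
hence $\beta=\beta'$, and both codes would end with that pair followed by
$\top$'s. If the letter of $\beta$ is $\top$, we are done.

So let the letters be $(b',\alpha'_i)$ and $(b,\alpha_i)$. If $i<j$, then
$\alpha'_i=\alpha_i$ and $b'\le b$, as required. Otherwise $i=j$, because the
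lists agree before place $i$ and $\alpha_j\notin D$. In particular
$\beta'\in D'$. If $b=0$, then $\beta'<\alpha_j$, so
$\beta'\le\alpha'_j<\alpha_j$ and $b'=0$. If $b=1$, then either
$\alpha'_j<\alpha_j$, or $\alpha'_j=\max D'$ and $b'=0$. In each case
$(b',\alpha'_j)<(b,\alpha_j)$. \qed
\end{proof}

\subsection{Small Certificates}\label{sec:small}

\begin{lemma}\label{lem:small}
If there is a certificate, there is one with at most $N=(2n)^{2n}$ labels.
\end{lemma}

\begin{proof}
We may assume that the ranks are ordinals. For each label $x=(R,B,Y,w,\rho)$
of the certificate and each list $\alpha$ enumerating the range of $\rho$,
let $x^\alpha=(R,B,Y,w,c_\alpha\circ\rho)$. By Lemma \ref{lem:recode}, the
labels $x^\alpha$ form a certificate.

The \emph{shape} of $x^\alpha$ consists of $R$, $Y$, and the map that sends
each $q\in R\times U$ to the string $b_1\ldots b_k$ of bits in its code. This
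map is determined by the index of each $\rho(q)$ in $\alpha$ and the relative
order of the entries of $\alpha$. So there are at most
$2^n\cdot2^n\cdot n^n\cdot n!\le N$ possible shapes.

Suppose that $x^\alpha$ and $y^{\alpha'}$ have the same shape, so that their
lists have equal length, and that $\alpha\le\alpha'$ lexicographically. Since
the bits coincide, the code of \emph{every} $q$ in $x^\alpha$ is at most its
code in $y^{\alpha'}$. Being $o$-initial, or being an $o$-successor of a
given label, involves only $R$, $Y$ and upper bounds on the ranks. Hence
$x^\alpha$ can replace $y^{\alpha'}$ in either role. It therefore suffices to
keep, for each shape that occurs, one label whose list is lexicographically
least. \qed
\end{proof}

Such a certificate uses at most $nN$ ranks, which can be renamed
$1,\ldots,nN$. This leaves $2^{|\act|+O(n^2\log n)}$ candidate labels, which
is already enough for a doubly exponential algorithm. The next lemma serves
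only to improve the exponent.

\begin{lemma}\label{lem:candidates}
There is a set $\cL$ of at most $2^{|\act|+O(n\log n)}$ labels that includes
a certificate whenever one exists. Given $E$ and the automata, $\cL$ can be
computed in time polynomial in their size and in this bound.
\end{lemma}

\begin{proof}
Take the certificate just constructed, and number its distinct lists
$1,2,\ldots$ in lexicographic order. For a nonempty prefix $\sigma$ of one of
them, the numbers of the lists that begin with $\sigma$ form an interval
$J_\sigma\subseteq\{1,\ldots,N\}$. The binary searches in $\{1,\ldots,N\}$
for the members of $J_\sigma$ all make the same probes, up to and including
the first probe that falls in $J_\sigma$. Call that probe $z_\sigma$.

In every code, replace each pair $(b_i,\alpha_i)$ by
$(b_i,z_{\alpha_1\ldots\alpha_i})$. If $\beta<\beta'$, then $J_{\sigma\beta}$
lies below $J_{\sigma\beta'}$, so $z_{\sigma\beta}<z_{\sigma\beta'}$. Thus
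two codes still agree before their first difference and compare there as they
did before, and we still have a certificate.

A label whose list had number $k$ is now determined by its shape, $B$, $w$,
the number $k$, and, for each entry of the list, one of the at most
$1+\log_2N$ probes in the search for $k$. Let $\cL$ consist of all labels
that have a description of this form. The descriptions can be enumerated
directly, and their number is at most
\[ N\cdot 2^{|\act|}\cdot n^n\cdot N\cdot(1+\log_2N)^n
   =2^{|\act|+O(n\log n)}, \]
as claimed. \qed
\end{proof}

\subsection{Deciding Realizability}\label{sec:real}

\begin{theorem}\label{thm:main}
For a single agent with synchronous perfect recall, there is an algorithm
that decides whether a formula $\psi$ is realizable in a finite environment
$E$ and, if it is, outputs a finite-state protocol that realizes it. The
running time is $2^{O(\|E\|)}\cdot2^{2^{O(|\psi|)}}$ if $E$ is given by
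matrices, and $2^{\|E\|\cdot2^{O(|\psi|)}}$ if $E$ is given by tables.
\end{theorem}

\begin{proof}
Start from the set $\cL$ of Lemma \ref{lem:candidates}. As long as some label
has, for some $o$, no $o$-successor left, delete it. No member of a
certificate included in $\cL$ is ever deleted. So if $\psi$ is realizable,
then by Theorem \ref{thm:char} an $o$-initial label survives for every $o$.
Conversely, if such labels survive, then the survivors form a certificate,
and Theorem \ref{thm:char} turns it into a finite-state protocol.

The time taken is polynomial in $\|E\|$, $2^{|\psi|}$ and
$2^{|\act|+n\log n}$, where $n=|S||U|$ and $|U|=2^{O(|\psi|)}$. In either
encoding, $|\act|=O(\|E\|)$ and $n\log n=O(\|E\|\cdot|U|^2)$. For matrices,
use $|S|^2\le\|E\|$ together with $n\log n=O(n^{3/2})$ and
$n^{3/2}\le|S|^2+|U|^6$. The last inequality follows by considering whether
or not $|U|^3\le|S|$. \qed
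\end{proof}

Realizability is 2EXPTIME-hard already for LTL \cite{Ros92}, so the problem
is 2EXPTIME-complete in either encoding.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} separates $\|E\|$ from $|\psi|$ only for matrices. We
show here that this is a feature of the problem and not of our method. The
reduction follows the familiar pattern in which one player writes out a
computation and the other checks it in secret \cite{Rei84}.

\begin{proposition}\label{prop:tables}
If environments are given by tables, no algorithm decides realizability in
time $2^{O(\|E\|)}\cdot2^{2^{O(|\psi|)}}$, even for LTL formulae.
\end{proposition}

\begin{proof}
By the time hierarchy theorem, some language $L$ is decidable in time
$2^{O(k\log^{5/4}k)}$, but not in time $2^{O(k\log k)}$, on inputs of length
$k$. Deterministic time $2^{O(f)}$ equals alternating space $O(f)$ for
$f(k)\ge\log k$ \cite{CKS81}. So a one-tape alternating machine $M$ accepts
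$L$ in space $O(k\log^{5/4}k)$. We may assume that its choices are binary,
that a step making a choice changes only the control state, and that halting
configurations repeat.

Fix a sufficiently long input. Let $m_0$ be the least power of $2$ that is at
least $k$, and let $m_1$ and $m_2$ be the least powers of $3$ and $5$ that
are at least $\log^{2/3}k$. Put $T=m_0m_1m_2\ge k\log^{4/3}k$. Write
configurations as words of length $T$, with the control state attached to the
scanned cell, and with blank end cells that are never scanned. The initial
configuration consists of a blank, the input, a marker $\#$, and blanks.

At time $t$ the agent observes only a bit $d_t$, chosen freely by the
environment. Its action is to write a cell symbol $e_t$, which is recorded in
the next state. We want $e_0e_1\ldots$ to spell out a computation in which
each universal choice follows the bit observed when the affected cell is
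written. For a function $\Delta$ depending only on $M$, this is the case iff
$e_0\ldots e_T$ is the initial configuration followed by a blank, and
\[ e_{t+T+1}\in\Delta(e_t,e_{t+1},e_{t+2},d_{t+T+1})\quad
   \text{for all }t\ge0. \]
The machine accepts iff the agent can ensure these conditions and eventually
write the accepting state.

The environment also has a hidden part, which evolves independently of the
bits and symbols. It gives propositions $p_1$ and $p_2$ arbitrary values at
every step, and it stays in one of two modes, chosen initially. In the first
mode it displays the first $k+2$ symbols of the initial configuration, one
per step, and keeps a proposition $p_0$ false. In the second it counts modulo
$m_0$ from an arbitrary value, with $p_0$ true exactly at zero. There are
$O(k)$ states and a fixed number of actions and propositions, so
$\|E\|=O(k\log k)$.

For $i=1,2$, an LTL formula $\theta_i$ of length $O(m_i)$, using nested
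$\nxt$ operators, says that $p_i$ holds on exactly one residue class of times
modulo $m_i$ and nowhere else. By the Chinese remainder theorem, in the
second mode and under $\theta_1\wedge\theta_2$, the formula
$g=p_0\wedge p_1\wedge p_2$ marks one residue class modulo $T$, and every
class is possible. A fixed LTL formula $\chi$ says that
\begin{enumerate}
\item whenever a symbol is displayed, it is the one written;
\item if $g$ first holds at a time $t$ after $\#$ was written, then $e_t$ and
$e_{t+1}$ are blank;
\item if $t<t'$ are consecutive times at which $g$ holds, then
$e_{t'+1}\in\Delta(e_t,e_{t+1},e_{t+2},d_{t'+1})$;
\item the accepting state is eventually written.
\end{enumerate}
Every sequence of bits and symbols allowed by a protocol occurs together with
every behaviour of the hidden part. Hence
$\psi=(\theta_1\wedge\theta_2)\to\chi$ is realizable iff $M$ accepts. Both
$E$ and $\psi$ are computable in polynomial time, and
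$|\psi|=O(\log^{2/3}k)$. The supposed algorithm would therefore decide $L$ in
time $2^{O(k\log k)}$, a contradiction. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

For one agent with synchronous perfect recall, the synthesis theorem of van
der Meyden and Vardi follows from two local conditions on ranks and one lemma
about lists of ordinals. Their acceptable trees, and the Rabin automaton that
recognizes them, are not needed. The same proof handles deterministic
protocols if $B$ is required to be a singleton, since no step alters $B$. The
applications in \cite{MV13}, such as implementing a single agent's
knowledge-based program, are reductions to realizability and so carry over.

The restriction to one agent cannot be dropped, as synthesis for two agents
with incomplete information is undecidable already for LTL \cite{PR90}. The
recoding, on the other hand, makes no reference to knowledge. It would be
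interesting to see which other small-model theorems, now proved by
determinization, it can deliver.

\end{document}
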